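# The Cost of Truthful Ranking: A Golden-Ratio Law for AUC and a Sharp Rate for nDCG

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC and nDCG are not proper: when labels are dependent, a ranking that contradicts the true probabilities can earn a higher expected score than the ranking that follows them. The known counterexamples gain a few hundredths, which leaves open whether the two measures are approximately proper. This paper shows that they are not, and determines the worst case up to constant factors. On $n$ items, the smallest expected AUC of the truthful ranking is $\Theta(n^{-1/\varphi})$, where $\varphi$ is the golden ratio, and the largest gain from misreporting is $1-\Theta(n^{-1/\varphi})$. If the number of positives takes at most $s$ values, the exponent is the Fibonacci ratio $F_{2s-2}/F_{2s-1}$, that is, $0,\frac12,\frac35,\frac8{13},\dots$ For nDCG with $m$ labels and the logarithmic discount, the largest gain is $1-\Theta(1/\sqrt{\log m})$. For a general discount, it tends to $1$ if and only if the discount tends to zero and is not summable. All the constructions are explicit.

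**Keywords:** classifier evaluation, AUC, nDCG, proper scoring rules, label dependence, multilabel ranking

## 1 Introduction

A probabilistic classifier is commonly judged both by the accuracy of its probabilities and by the order they induce. It is natural to expect that exact probabilities also give a good order. For raw positional scores such as DCG they give an optimal one. AUC and nDCG, however, divide by a quantity that depends on the number of positives. Outcomes with different numbers of positives then receive different weights, which the marginal probabilities do not record.

In their matrix framework for discrimination, calibration and ranking, Prati and Johari (2026) locate where properness fails. Truthful ranking maximises expected AUC for independent labels, and for arbitrary labels on at most three items. For every $n\ge4$ they give a counterexample, whose gain is $1/132$ at $n=4$ and of order $1/n$ as $n$ grows. Their counterexample for nDCG gains about $0.056$. These results are compatible with a stronger positive statement, namely that truthful ranking is always nearly optimal.

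This paper determines how much of such a statement is true. Write $\varphi=(1+\sqrt5)/2$. We establish the following results.

- For AUC, the smallest possible expected score of the truthful ranking has order $n^{-1/\varphi}\approx n^{-0.618}$, and the largest gain from misreporting is $1-\Theta(n^{-1/\varphi})$ (Theorem 10).
- If the number of positives takes at most $s$ values, the order is $n^{-F_{2s-2}/F_{2s-1}}$ (Theorem 12). Reaching the unrestricted worst case takes $\Theta(\log\log n)$ values. The gain can also tend to $1$ while all pairwise correlations tend to $0$, which bears on a question of Byrne (2016).
- For nDCG, we characterise the discounts whose worst-case gain tends to $1$ (Theorem 16). For the standard discount the gain is $1-\Theta(1/\sqrt{\log m})$ (Theorem 18).

Section 2 gives the definitions and Section 3 discusses earlier work. Sections 4 and 5 treat AUC and nDCG. Section 6 compares the two measures, and Section 7 concludes.

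## 2 Background: Normalised Ranking Measures

### 2.1 Slices and Rankings

We work with one slice of the label matrix, either a column or a row. It is a vector $y\in\{0,1\}^n$ with $k=\sum_iy_i$ positives, and it is *mixed* if $0<k<n$. A *ranking* is a permutation $\sigma$, where $\sigma(i)$ is the rank of item $i$ and rank $1$ is the top. A *discount* is a non-increasing function $w:\mathbb N\to[0,1]$ with $w(1)=1$, and $W(k)=\sum_{r\le k}w(r)$.

**Definition 1 (AUC and nDCG).**
$$
\mathrm{AUC}(\sigma,y)=\frac{\#\{(i,i'):y_i=1,\ y_{i'}=0,\ \sigma(i)<\sigma(i')\}}{k(n-k)},\qquad
\mathrm{nDCG}(\sigma,y)=\frac{\sum_i y_i\,w(\sigma(i))}{W(k)}.
$$
Each measure is set to $0$ when its denominator vanishes.

On a column, the first measure is per-class AUC. On a row, it is one minus the multilabel ranking loss. For nDCG we write $m$ for the length of the slice.

### 2.2 The Properness Gap and the Floor

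Let $Y$ be a random slice, with marginals $p_i=\mathbb P(Y_i=1)$ and count $K=\sum_iY_i$. We number the items so that $p_1\ge\dots\ge p_n$. The truthful ranking is then the identity, $\mathrm{id}$. We abbreviate $A(y)=\mathrm{AUC}(\mathrm{id},y)$.

**Definition 2 (Properness gap).** The *gain* of a ranking $\sigma$ under a measure $M$ is $\mathbb E[M(\sigma,Y)-M(\mathrm{id},Y)]$. The *properness gap* is the supremum of the gain over all $\sigma$ and all laws with $p_1>\dots>p_n$. It is denoted $\Gamma_{\mathrm{AUC}}(n)$ for AUC and $\Gamma_w(m)$ for nDCG with discount $w$.

**Definition 3 (Floor).** A law is *admissible* if $Y$ is mixed almost surely and $p_1\ge\dots\ge p_n$. The *floor* $\Lambda_n$ is the infimum of $\mathbb E A(Y)$ over admissible laws. The floor $\Lambda_n(s)$ is the same infimum over admissible laws under which $K$ takes at most $s$ values.

Our constructions have equal marginals. The next lemma shows that their conclusions do not depend on how ties are broken.

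**Lemma 4 (Tied marginals).** The gaps and the floors have the same values whether the marginals are required to be non-increasing or strictly decreasing.

*Proof.* For $0<k<n$, the convex hull of the slices with $k$ positives is $\{p\in[0,1]^n:\sum_ip_i=k\}$. Hence some law $Q$ on these slices has strictly decreasing marginals. If $P$ has non-increasing marginals, then $(1-\eta)P+\eta Q$ has strictly decreasing marginals, and its expectations converge to those of $P$ as $\eta\downarrow0$. For $\Lambda_n(s)$, choose $k$ among the values that $K$ already takes under $P$. ∎

**Proposition 5 (Gap and floor).** $1-2\Lambda_n\le\Gamma_{\mathrm{AUC}}(n)\le1-\Lambda_n$.

*Proof.* On a mixed slice the reversed ranking scores $1-A(y)$. With Lemma 4, this gives the first inequality.

For the second, let $\pi=\mathbb P(Y\text{ is mixed})$. If $\pi=0$, every gain is zero. Otherwise, conditioning on a mixed slice divides each difference $p_i-p_{i'}$ by $\pi$, so the conditional law is admissible. Every gain is therefore at most $\pi(1-\Lambda_n)$. ∎

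**Example 6 (Four items).** Let $Y$ be uniform on $0001$, $0111$, $1010$ and $1100$. All marginals equal $\frac12$, and $A$ takes the values $0,0,\frac34,1$. Thus $\mathbb EA=7/16$, and reversing the ranking gains $1/8$. Appendix A shows that $\Lambda_4=7/16$.

## 3 Related Work

Earlier work falls into two threads, one on scoring rules and one on the consistency of learning methods.

### 3.1 AUC as a Scoring Rule

For population AUC, defined from two independent draws, the posterior probability gives an optimal ranking (Clémençon et al., 2008). Small regret under a strongly proper loss then implies small AUC regret (Agarwal, 2014).

For the empirical AUC of dependent outcomes, the closest work is Byrne (2016). He proves properness under independence and under a constant number of positives. He also gives a four-item counterexample with gain $1/24$, and a 100-item example in which the truthful ranking has expected AUC $0.496$. The first example uses disjoint positive sets of unequal sizes, a device that reappears in our Example 7 and Lemma 15. Byrne suggests that bounds on correlation might yield weaker conditions for properness. Prati and Johari (2026) identify $n=4$ as the first size at which properness fails. Neither paper determines the size of the worst case, and we know of no earlier determination of it.

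### 3.2 Consistency in Multilabel Ranking and Retrieval

The optimal rankings are known. For AUC one sorts by $\mathbb E[Y_i/(K(n-K))]$ (Dembczyński et al., 2012; Byrne, 2016). For nDCG one sorts by $\mathbb E[Y_i/W(K)]$ (Ravikumar et al., 2011; Buffoni et al., 2011). Those results say which reweighting is correct. Ours measure the cost of omitting it.

Wang et al. (2013) relate the decay of the discount to the ability of nDCG to distinguish ranking functions. Summability matters both there and in Theorem 16, although the two results concern different properties.

## 4 AUC: The Golden-Ratio Law

Put $\gamma=\varphi^{-2}\approx0.382$. We use the identities
$$
1+\gamma^2=3\gamma,\qquad 2-\gamma=\varphi,\qquad \gamma(2-\gamma)=1-\gamma=1/\varphi. \tag{1}
$$
The *mirror* of $y$ is the slice $y^*$ with $y^*_i=1-y_{n+1-i}$. Mirroring maps concordant pairs bijectively to concordant pairs, so $A(y^*)=A(y)$.

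### 4.1 The Cascade Construction

**Example 7 (Two stages).** Take $n=100$ and eleven equally likely outcomes. In ten of them the only positive is one of the last ten items, a different one in each. In the eleventh, the positives are the first ninety items. Every marginal is $1/11$, and
$$
\mathbb EA=\tfrac1{11}\left(\tfrac{0+1+\dots+9}{99}+1\right)=\tfrac{16}{121}\approx0.132 .
$$

The eleventh outcome repairs the marginals, but it has AUC $1$. A cheaper repair uses an outcome that itself has small AUC. This creates a new imbalance at the opposite end of the list, which must be repaired in turn. The next lemma carries out this iteration.

**Lemma 8 (Cascade).** Let $1/n\le\xi_0\le\xi_1\le\cdots$ be a finite or infinite sequence with supremum $1$. Suppose that, wherever the terms exist,
$$
\xi_1=n\xi_0^2,\qquad \xi_{l-1}\xi_{l+1}=\xi_l^3. \tag{2}
$$
Put $b_l=\lceil8n\xi_l\rceil$, and let $S$ be the first index with $b_S>n/4$. Then there is an admissible law with equal marginals under which $K$ takes at most $S+1$ values and $\mathbb EA\le54\,\xi_0$.

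*Proof.* Note that $8n\xi_l\le b_l\le9n\xi_l$. If $S=0$, then $54\xi_0>1$, and a single uniformly placed positive suffices. Assume $S\ge1$.

*Construction.* For $0\le l<S$, let $B_l$ consist of the last $b_l$ items when $l$ is even and of the first $b_l$ items when $l$ is odd. Put $B_{-1}=\emptyset$ and $b_{-1}=0$. Consecutive blocks are disjoint, since each has size at most $n/4$. Set
$$
k_0=1,\qquad k_l=\lceil nb_{l-1}/b_l\rceil\quad(1\le l<S).
$$
For $1\le l<S$ we have $nb_{l-1}/b_l\ge1$, so $k_l\le2nb_{l-1}/b_l$. Also $\xi_{l-1}=\xi_l^3/\xi_{l+1}\le\xi_l^2$, which gives $nb_{l-1}\le b_l^2$ and hence $k_l\le b_l$.

For $l<S$, let $Z_l$ be the union of $B_{l-1}$ with a uniformly random $k_l$-subset of $B_l$. Let $Z_S=B_{S-1}$. Then $1\le|Z_l|\le n/2$ for every $l$. *Stage* $l$ outputs $\mathbf 1_{Z_l}$ when $l$ is even and $\mathbf 1-\mathbf 1_{Z_l}$ when $l$ is odd. We choose stage $l\in\{0,\dots,S\}$ with probability proportional to $h_l$, where
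$$
h_0=1,\qquad h_{l+1}=h_lk_l/b_l .
$$
Every output is mixed, and $K$ is constant within each stage.

*Marginals.* Up to normalisation and an added constant vector, the vector of marginals is
$$
\sum_{l=0}^{S}(-1)^lh_l\mathbf 1_{B_{l-1}}+\sum_{l=0}^{S-1}(-1)^lh_{l+1}\mathbf 1_{B_l}=0 .
$$
All marginals are therefore equal.

*Expected AUC.* Let $l<S$ be even. A concordant pair has either its positive in $B_{l-1}$ or its negative in $B_l$. There are at least $k_l$ positives and at least $n/2$ negatives, so
$$
A\le\frac{b_{l-1}}{k_l}+\frac{2b_l}{n}\le\frac{3b_l}{n}.
$$
The same bound holds for odd $l<S$ by mirroring. At stage $S$ we have $A\le1<4b_S/n$. Since $\sum_lh_l\ge1$, it follows that $\mathbb EA\le(4/n)\sum_lh_lb_l$.

By (2), the terms of this sum decrease geometrically:
$$
\frac{h_1b_1}{h_0b_0}=\frac{b_1}{b_0^2}\le\frac9{64},\qquad
\frac{h_{l+1}b_{l+1}}{h_lb_l}\le\frac{2n\,b_{l-1}b_{l+1}}{b_l^3}\le\frac{2\cdot81}{512}<\frac13\quad(1\le l<S).
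$$
Hence $\mathbb EA\le6b_0/n\le54\xi_0$. ∎

### 4.2 A Balance Inequality

Under an admissible law, the top of the list holds on average at least as many positives as the bottom. For $x>0$ put $r=\lfloor n\min(x,\frac14)\rfloor$ and
$$
D_x(y)=\frac1n\Bigl(\sum_{i\le r}y_i-\sum_{i>n-r}y_i\Bigr).
$$
Then $\mathbb ED_x(Y)\ge0$ for every admissible law. The next lemma shows that slices with small AUC push this balance the other way.

**Lemma 9 (Balance).** Let $n\ge12$ and let $y$ be mixed. Write $A=A(y)$ and $\kappa=\min(k,n-k)/n$. For every $x>0$,
$$
D_x(y)\le\min(x,\,2\kappa A)-\frac\kappa4\,\mathbf 1\bigl[A\le\tfrac1{32},\ x\ge\kappa+2A\bigr].
$$

*Proof.* Mirroring preserves $A$, $\kappa$ and $D_x$, so we may assume $k\le n/2$.

Suppose the first $r$ items contain $T$ positives. Each of them lies above at least $n-k-r\ge(n-k)/2$ negatives. There are $Ak(n-k)$ concordant pairs in all, so $T\le2Ak$. Also $T\le r\le xn$. This gives the first term.

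Now assume $A\le\frac1{32}$ and $x\ge\kappa+2A$. Let $j=\lceil k/4\rceil$, and let $d$ be the number of negatives below the $j$-th lowest positive. At least $k-j+1\ge3k/4$ positives lie above all these negatives, so $d\le\frac43A(n-k)\le2An$. The $j$ lowest positives lie among the last $j+d$ items. Moreover,
$$
j+d\le(\kappa+2A)n\le xn,\qquad j+d\le\frac n8+\frac34+\frac n{16}\le\frac n4 .
$$
Thus $j+d\le r$, and the last $r$ items contain at least $k/4$ positives. ∎

### 4.3 The Worst Case under Arbitrary Dependence

**Theorem 10 (Golden-ratio law).** For every $n\ge12$,
$$
2^{-23}\,n^{-1/\varphi}\le\Lambda_n\le54\,n^{-1/\varphi}.
$$
Consequently $\Gamma_{\mathrm{AUC}}(n)=1-\Theta(n^{-1/\varphi})$.

*Proof.* For the upper bound, take $\xi_l=n^{-\gamma^l/\varphi}$. This sequence increases to $1$ and satisfies (2) by (1), so Lemma 8 applies.

For the lower bound, we combine the balances at all scales:
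$$
V(y)=(1-\gamma)\int_0^\infty D_x(y)\,x^{\gamma-2}\,dx .
$$
The integral converges, because $D_x$ is bounded and vanishes for $x<1/n$. Every admissible law has $\mathbb EV\ge0$. Integrating Lemma 9 gives
$$
V\le\frac{(2\kappa A)^\gamma}{\gamma}-\frac\kappa4(\kappa+2A)^{\gamma-1}\,\mathbf 1[A\le\tfrac1{32}].
$$
Put $H=\kappa\max(\kappa,A)^{\gamma-1}$, so that $0<H\le\kappa^\gamma\le1$. Since $2^\gamma/\gamma<4$ and $3^{1-\gamma}<2$,
$$
V\le4(\kappa A)^\gamma-\frac H8\,\mathbf 1[A\le\tfrac1{32}]. \tag{3}
$$
The identity $\gamma(2-\gamma)=1-\gamma$ gives
$$
(\kappa A)^\gamma=\begin{cases}A^\gamma H,&\kappa\ge A,\\ A^{1-\gamma}H^\gamma,&\kappa<A.\end{cases} \tag{4}
$$

Let $\eta=2^{-16}$, so that $\eta^{1-\gamma}\le\eta^\gamma\le\frac1{64}$. There are two cases.

- If $A\le\eta H$, then $A\le\eta\le\frac1{32}$, and both lines of (4) are at most $H/64$. By (3), $V\le-H/16$.
- If $A>\eta H$, then both lines of (4) are at most $\max(A,H)\le A/\eta$. By (3), $V\le4A/\eta$.

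In either case,
$$
V+\frac{A+H}{16}\le\frac{6A}\eta. \tag{5}
$$

Next, $A+H\ge n^{-1/\varphi}$ for every mixed slice. Indeed, suppose $A<n^{-1/\varphi}$. The quantity $H$ is increasing in $\kappa$ and non-increasing in $A$, and $\kappa\ge1/n$. Hence
$$
H\ge n^{-1}\bigl(n^{-1/\varphi}\bigr)^{\gamma-1}=n^{\gamma-1}=n^{-1/\varphi}.
$$

Taking expectations in (5) now gives $\mathbb EA\ge(\eta/96)\,n^{-1/\varphi}\ge2^{-23}n^{-1/\varphi}$. The statement about the gap follows from Proposition 5. ∎

**Remark 11 (Where the golden ratio enters).** In the cascade, repairing a block of relative width $\xi_{l-1}$ with outcomes of AUC about $\xi_l$ disturbs a block of relative width about $\xi_l$. The stages have comparable costs when $\xi_{l-1}\xi_{l+1}=\xi_l^3$. In logarithms this is a linear recurrence with characteristic roots $\varphi^{\pm2}$. The lower bound meets the same quadratic in (4), where it makes the exponents of $A$ and $H$ in the second line sum to one.

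### 4.4 Few Possible Counts: A Fibonacci Hierarchy

AUC is proper when $K$ is constant (Byrne, 2016). The next theorem describes the whole passage from that case to Theorem 10. Let $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$, and put $\theta_s=F_{2s-2}/F_{2s-1}$.

**Theorem 12 (Fibonacci exponents).** For all $n\ge12$ and $s\ge1$,
$$
2^{-27}s^{-2}\,n^{-\theta_s}\le\Lambda_n(s)\le54\,n^{-\theta_s}.
$$

*Proof sketch.* The upper bound is Lemma 8, applied to the solution of (2) that ends at $\xi_{s-1}=1$. For the lower bound, group the outcomes by the value of $K$. By Lemma 9, a group with small AUC must be balanced by another group that carries more minority mass. If the overall AUC were too small, this argument would continue after all $s$ groups had been used. The full proof is in Appendix B. ∎

**Corollary 13 (Number of counts needed).** Let $s^*=\ln\ln n/(4\ln\varphi)$. If $s\ge s^*$, then $\Lambda_n(s)=O(\Lambda_n)$. If $s\le(1-\epsilon)s^*$ for a fixed $\epsilon>0$, then $\Lambda_n(s)/\Lambda_n\to\infty$.

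*Proof.* The identity $(-1/\varphi)^j=F_{j-1}-F_j/\varphi$, at $j=2s-1$, gives
$$
\frac1\varphi-\theta_s=\frac{\varphi^{1-2s}}{F_{2s-1}}=\Theta(\varphi^{-4s}). \tag{6}
$$
So $n^{1/\varphi-\theta_s}$ is bounded in the first case. In the second case it is $\exp(\Omega((\ln n)^\epsilon))$, which dominates $s^2$. Now apply Theorems 10 and 12. ∎

### 4.5 Weak Correlation Does Not Help

The labels in Example 7 are strongly correlated. This is not needed for a large gain.

**Proposition 14 (Vanishing correlations).** There are admissible laws for which $\mathbb EA$ and all pairwise correlations are $O(n^{-1/3})$ in absolute value. Hence no fixed positive bound on pairwise correlation keeps the gain away from $1$.

*Proof.* Let $n$ be large and put $b=\lceil n^{2/3}\rceil$. Define $h$ by $h/(1-h)=(n-b)/b^2$, so that $h\le n^{-1/3}$. With probability $1-h$, make one uniformly chosen item among the last $b$ the only positive. With probability $h$, let the positives be a uniform $b$-subset of the first $n-b$ items.

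All marginals equal $p=(1-h)/b$, and $\mathbb EA\le b/(n-1)+h$. The correlation of two distinct labels is
$$
\frac{\mathbb P(Y_{i'}=1\mid Y_i=1)-p}{1-p},
$$
and the conditional probability is either $0$ or $(b-1)/(n-b-1)$. The reversed ranking gains $1-2\,\mathbb EA$. All these estimates survive the perturbation of Lemma 4. ∎

## 5 nDCG: A Dichotomy and a Sharp Rate

Write $N_\sigma(y)=\mathrm{nDCG}(\sigma,y)$, and let $\rho(i)=m+1-i$ be the reversed ranking.

### 5.1 General Discounts

**Lemma 15 (Disjoint blocks).** Let $E_1,\dots,E_J$ be disjoint non-empty sets of labels with $N_\rho(\mathbf 1_{E_l})-N_{\mathrm{id}}(\mathbf 1_{E_l})\ge1-\epsilon$ for every $l$. Then $\Gamma_w(m)\ge1-\epsilon-2/(J+1)$.

*Proof.* Let $E_0$ contain the remaining labels, and let $Y$ be the indicator of a uniformly chosen set among $E_0,\dots,E_J$. Every marginal equals $1/(J+1)$. The gain of $\rho$ is at least $(J(1-\epsilon)-1)/(J+1)$, and Lemma 4 applies. ∎

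**Theorem 16 (Dichotomy of discounts).** If $w(r)\to0$ and $\sum_rw(r)=\infty$, then $\Gamma_w(m)\to1$. For every other discount, $\sup_m\Gamma_w(m)<1$.

*Proof.* Assume both conditions, and fix $J$ and $\epsilon>0$. Since $W$ is unbounded, there are integers $0=a_0<a_1<\dots<a_J$ with $W(a_{l-1})\le\epsilon W(a_l)$. For $m\ge a_J$, put $E_l=\{i:a_{l-1}<\rho(i)\le a_l\}$. Then
$$
N_\rho(\mathbf 1_{E_l})\ge\frac{W(a_l)-W(a_{l-1})}{W(a_l)}\ge1-\epsilon,\qquad
N_{\mathrm{id}}(\mathbf 1_{E_l})\le a_J\,w(m+1-a_J)\to0 .
$$
Lemma 15 gives $\liminf_m\Gamma_w(m)\ge1-\epsilon-2/(J+1)$. As $J$ and $\epsilon$ are arbitrary, the limit is $1$.

If $w(r)\to w_\infty>0$, then $N_{\mathrm{id}}(y)\ge w_\infty$ for every $y\ne0$. Every gain is then at most $1-w_\infty$.

Finally, suppose $W_\infty=\sum_rw(r)<\infty$, and choose $r_0\ge1$ with $\sum_{r>r_0}w(r)\le\frac12$. Then $N_\sigma\le\frac12$ unless one of the top $r_0$ labels of $\sigma$ is positive, an event of probability at most $r_0p_1$. If $p_1\le1/(2r_0)$, this gives $\mathbb EN_\sigma\le\frac34$. Otherwise $\mathbb EN_{\mathrm{id}}\ge p_1/W_\infty\ge1/(2r_0W_\infty)$. In both cases the gain is bounded away from $1$, uniformly in $m$. ∎

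### 5.2 The Logarithmic Discount

For the rest of this section, $w(r)=1/\log_2(r+1)$ and $L=\log_2(m+1)$.

**Lemma 17 (Ideal DCG).** There is an absolute constant $C_0$ such that, for all $k\ge1$,
$$
k\,w(k)\le W(k)\le k\,w(k)\bigl(1+C_0w(k)\bigr).
$$
In particular, $W(k)\le Ck\,w(k)$ with $C=1+C_0$.

*Proof.* The first inequality is monotonicity. For the second, we bound $\sum_{r\le k}(w(r)-w(k))$. If $r+1\ge\sqrt{k+1}$, then
$$
w(r)-w(k)=w(r)w(k)\log_2\frac{k+1}{r+1}\le2w(k)^2\log_2\frac kr,
$$
and $\sum_{r\le k}\log_2(k/r)\le k\log_2e$. Fewer than $\sqrt{k+1}$ terms remain. Each is at most $1$, and $\sqrt{k+1}=O(k\,w(k)^2)$. ∎

**Theorem 18 (Sharp rate for standard nDCG).** $\Gamma_w(m)=1-\Theta(1/\sqrt{\log m})$.

*Proof.* *Construction.* Let $J=\lfloor\sqrt L\rfloor$, with $m$ large enough that $4^J\le m/2$. For $J\le l<2J$, put $E_l=\{i:2^l\le\rho(i)<2^{l+1}\}$. This set has $2^l$ labels, all with index above $m/2$. By Lemma 17,
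$$
N_\rho(\mathbf 1_{E_l})\ge\frac{1/(l+1)}{(1/l)(1+C_0/l)}\ge1-\frac CJ,\qquad
N_{\mathrm{id}}(\mathbf 1_{E_l})\le\frac{\log_2(2^l+1)}{L-1}\le\frac{2J}{L-1}.
$$
Lemma 15 gives $\Gamma_w(m)\ge1-O(L^{-1/2})$.

*Converse.* Let $y$ have $k\ge1$ positives, and put $u=\log_2(k+1)$. Lemma 17 gives three facts.

- (a) $N_{\mathrm{id}}(y)\ge u/(CL)$, since every positive earns at least $1/L$.
- (b) If at least $k/4$ positives have index at most $R$, then $N_{\mathrm{id}}(y)\ge u/(4C\log_2(R+1))$.
- (c) If at least $k/2$ positives have $\sigma(i)>2k$, then $1-N_\sigma(y)\ge1/(4Cu)$. Indeed, compared with the ideal ranking, each of them loses at least $w(k)-w(2k+1)=1/(u(u+1))\ge1/(2u^2)$.

Put $\delta=1/(64C\sqrt L)$, and suppose that some law and some $\sigma$ have gain at least $1-\delta$. Then $\mathbb E[(1-N_\sigma)+N_{\mathrm{id}}]\le\delta$. By Markov's inequality, the event
$$
G=\{(1-N_\sigma)+N_{\mathrm{id}}\le2\delta\}
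$$
has probability at least $\frac12$. On $G$ we have $K\ge1$, and (a) gives $u\le\sqrt L/32$. Hence $1/(4Cu)>2\delta$, and by (c) fewer than $K/2$ positives have $\sigma(i)>2K$.

For $j\ge1$, let $G_j=G\cap\{2^{j-1}\le K<2^j\}$ and $q_j=\mathbb P(G_j)$. Put $d=\lfloor2\sqrt L\rfloor$ and $R_j=2^{jd}-1$, with $R_0=0$. On $G_j$ we have $u\ge j/2$, so
$$
\frac{u}{4C\log_2(R_j+1)}\ge\frac1{8Cd}\ge4\delta .
$$
By (b), fewer than $K/4$ positives have index at most $R_j$. Therefore, on $G_j$, at least $K/4\ge2^{j-3}$ positives lie in the fixed set
$$
\{i:\ \sigma(i)\le2^{j+1},\ i>R_j\},
$$
which has at most $2^{j+1}$ elements.

If $q_j>0$, some element of this set has marginal at least $q_j/16$. Then $R_j<m$, and monotonicity gives $p_i\ge q_j/16$ for all $i\le R_j$. Since $\sum_{R_{j-1}<i\le R_j}1/i\ge d\ln2$,
$$
\sum_{i=1}^m\frac{p_i}i\ge\frac{d\ln2}{16}\sum_jq_j\ge\frac{\ln2}{32}\sqrt L. \tag{7}
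$$

On the other hand, $\sum_iy_i/i\le\sum_{i\le k}1/i\le\log_2(k+1)$ for every slice. By (a),
$$
\sum_{i=1}^m\frac{p_i}i\le CL\;\mathbb EN_{\mathrm{id}}\le CL\delta=\frac{\sqrt L}{64}.
$$
This contradicts (7), because $\ln2>\frac12$. Hence $\Gamma_w(m)\le1-1/(64C\sqrt L)$. ∎

## 6 Synthesis

Table 1 collects the results under arbitrary dependence. The first row is the rearrangement inequality.

| Measure | Properness gap | Source |
|---|---|---|
| Raw DCG | $0$ | Prati and Johari (2026) |
| AUC, or ranking loss | $1-\Theta(n^{-1/\varphi})$ | Theorem 10 |
| nDCG, logarithmic discount | $1-\Theta(1/\sqrt{\log m})$ | Theorem 18 |
| nDCG, discount $r^{-\beta}$ with $0<\beta\le1$ | tends to $1$ | Theorem 16 |
| nDCG, geometric discount or fixed cut-off | bounded away from $1$ | Theorem 16 |

*Table 1: Largest gain over the truthful ranking.*

No other use of the marginals removes the difficulty.

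**Corollary 19 (Rules that see only the marginals).** Let $n\ge12$. For every rule, possibly randomised, that maps the marginals to a ranking, there is a law on which its expected AUC is at least $\frac12-54n^{-1/\varphi}$ below the optimum. A uniformly random ranking is never more than $\frac12$ below the optimum.

*Proof.* Relabel the items of the cascade in Theorem 10 by a uniformly random permutation. The marginals are equal, so the input of the rule does not change. Its expected AUC, averaged over relabellings, is $\frac12$. Every relabelling admits a ranking with expected AUC at least $1-54n^{-1/\varphi}$. The last claim holds because a random ranking averages $\frac12$ on every mixed slice. ∎

In the worst case, truthful ranking thus loses asymptotically twice as much as ignoring the probabilities.

**Remark 20 (Calibration and ranking).** On the row axis, the results need no dependence between examples, only among the labels of one example. Let the rows be independent draws from the cascade on $m$ labels, perturbed as in Lemma 4. The true marginals are perfectly calibrated and uniquely minimise the expected Brier score. Yet their expected ranking loss is $1-O(m^{-1/\varphi})$, while that of the reversed order is $O(m^{-1/\varphi})$.

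## 7 Conclusion

The properness of AUC under independence, or on at most three items, does not extend to approximate properness in general. The only guarantee that survives arbitrary dependence is an expected AUC of order $n^{-1/\varphi}$. With $s$ possible numbers of positives, the exponent is a Fibonacci convergent of $1/\varphi$. For standard nDCG the gain from misreporting also tends to $1$, at the much slower rate $1/\sqrt{\log m}$.

Several questions remain. First, we have not optimised the constants, and the bounds of Theorem 10 are informative only for large $n$. We do not know whether $n^{1/\varphi}\Lambda_n$ converges. Second, Theorem 16 gives no rate for power-law discounts. Third, the results concern worst cases, and they do not estimate the loss on any particular multilabel benchmark.

## Appendix A. The Four-Item Example in Full

Let $v=(7,2,-2,-7)/16$. Under an admissible law,
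$$
\mathbb E[v\cdot Y]=\tfrac7{16}(p_1-p_4)+\tfrac2{16}(p_2-p_3)\ge0 .
$$
The slices with one or two positives give the following values.

| $y$ | 1000 | 0100 | 0010 | 0001 | 1100 | 1010 | 1001 | 0110 | 0101 | 0011 |
|---|---|---|---|---|---|---|---|---|---|---|
| $A(y)-v\cdot y$ | 9/16 | 13/24 | 11/24 | 7/16 | 7/16 | 7/16 | 1/2 | 1/2 | 9/16 | 9/16 |

Mirroring preserves both $A(y)$ and $v\cdot y$, which covers the slices with three positives. Every entry is at least $7/16$, so $\mathbb EA\ge7/16$. Example 6 attains this value.

## Appendix B. Proof of Theorem 12

Put $t=n^{-1/F_{2s-1}}$ and
$$
\xi_l=t^{F_{2(s-1-l)}}\qquad(0\le l\le s-1).
$$
Then $\xi_0=n^{-\theta_s}\ge1/n$, $\xi_{s-1}=1$ and $\xi_l\le t\,\xi_{l+1}$. The identities $2F_{2s-2}-F_{2s-1}=F_{2s-4}$ and $F_{j-2}+F_{j+2}=3F_j$ give (2). Lemma 8 applies with $S\le s-1$, which proves the upper bound.

For the lower bound, suppose first that $t>1/(16s)$. By (6), $n^{-1/\varphi}=\xi_0\,t^{\varphi^{1-2s}}\ge t\xi_0$. Theorem 10 then gives $\Lambda_n(s)\ge\Lambda_n\ge2^{-27}\xi_0/s$.

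Now let $t\le1/(16s)$. Suppose, for a contradiction, that an admissible law with at most $s$ values of $K$ satisfies
$$
\mathbb EA\le\frac{\xi_0}{64s^2}. \tag{8}
$$
Group the outcomes by the value of $K$. For a group $g$, let $h_g>0$ be its probability and $\kappa_g$ its minority fraction. Let $\varepsilon_g=\mathbb E[A\mid g]$, and call $\mu_g=h_g\kappa_g$ its minority mass.

*Successors.* Let $g$ be a group with $\varepsilon_g\le\frac1{64}$. By Markov's inequality, $A\le2\varepsilon_g$ with conditional probability at least $\frac12$. Apply Lemma 9 with $x=\kappa_g+4\varepsilon_g$ and take expectations:
$$
0\le\mathbb ED_x\le\sum_fh_f\min(x,\,2\kappa_f\varepsilon_f)-\frac{\mu_g}8 .
$$
The sum has at most $s$ terms, so some group $f$ contributes at least $\mu_g/(8s)$. We call $f$ a *successor* of $g$. It satisfies
$$
\frac1{h_f}\le8s\Bigl(\frac1{h_g}+\frac{4\varepsilon_g}{\mu_g}\Bigr),\qquad
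\mu_f\,\varepsilon_f\ge\frac{\mu_g}{16s}. \tag{9}
$$

*A chain of groups.* We construct groups $g_0,\dots,g_{s-1}$ with strictly increasing minority masses such that
$$
\frac1{h_{g_l}}\le\frac{s\,\xi_l}{\xi_0}\quad(l\le s-1),\qquad
\mu_{g_l}\ge\frac{\xi_0\,\xi_l}{s\,\xi_{l+1}}\quad(l\le s-2). \tag{10}
$$
Since $h_g\varepsilon_g\le\mathbb EA$, the first bound in (10) and assumption (8) imply
$$
\varepsilon_{g_l}\le\frac{\xi_l}{64s}. \tag{11}
$$

Let $g_0$ be a most probable group. Then $h_{g_0}\ge1/s$ and $\mu_{g_0}\ge1/(sn)$. Because $\xi_1=n\xi_0^2$ when $s\ge2$, this is (10) for $l=0$.

Given $g_l$ with $l\le s-2$, let $g_{l+1}$ be a successor, which exists by (11). From (9), (10) and (11),
$$
\frac1{h_{g_{l+1}}}\le8s\Bigl(st+\frac1{16}\Bigr)\frac{\xi_{l+1}}{\xi_0}\le\frac{s\,\xi_{l+1}}{\xi_0}.
$$
So (11) holds for $g_{l+1}$, and the second part of (9) gives
$$
\mu_{g_{l+1}}\ge\frac{4\mu_{g_l}}{\xi_{l+1}}>\mu_{g_l}.
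$$
If $l+1\le s-2$, then (2) gives $\xi_l/\xi_{l+1}^2=\xi_{l+1}/\xi_{l+2}$, and the second bound in (10) follows for $g_{l+1}$. This completes the construction.

*Contradiction.* The groups $g_0,\dots,g_{s-1}$ are distinct, so they are all the groups. By (11), every group has $\varepsilon\le1/(64s)$. By (9), a successor of $g_{s-1}$ then has minority mass at least $4\mu_{g_{s-1}}$. This is impossible, because $g_{s-1}$ has the largest minority mass. Hence (8) fails, and $\Lambda_n(s)\ge\xi_0/(64s^2)$. ∎

## References

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15, 2014. arXiv:1207.0268.

D. Buffoni, C. Calauzènes, P. Gallinari, and N. Usunier. Learning scoring functions with order-preserving losses and standardized supervision. In *ICML*, 2011.

S. Byrne. A note on the use of empirical AUC for evaluating probabilistic forecasts. *Electronic Journal of Statistics*, 10(1), 2016. arXiv:1508.05503.

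S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2):844–874, 2008.

K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate loss minimization. In *ICML*, 2012. arXiv:1206.6401.

R. C. Prati and F. Johari. Discrimination, calibration, and ranking: A unified matrix framework. arXiv:2611.02215, 2026.

P. Ravikumar, A. Tewari, and E. Yang. On NDCG consistency of listwise ranking methods. In *AISTATS*, 2011.

Y. Wang, L. Wang, Y. Li, D. He, W. Chen, and T.-Y. Liu. A theoretical analysis of NDCG type ranking measures. In *COLT*, 2013.
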